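# The complexity of certifying the size of OBDDs and FBDDs by examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of an Ordered Binary Decision Diagram (OBDD) or a Free Binary Decision Diagram (FBDD) depends on the order in which it tests the variables. We ask whether a function that has no small diagram for any ordering always has a small set of examples that no small diagram fits. The answer is negative: there are functions on $n$ variables with FBDD size $2^{\Omega(\sqrt n)}$ of which any $2^{\sqrt n}$ examples are consistent with an OBDD of width 3. Against width 2, on the other hand, $8n$ examples always suffice.

More generally, let $s\ge n^2$ and $3\le K\le cn/\log s$ for a suitable constant $c>0$. The worst-case number of examples needed to rule out size $s$ for a function of size more than $s^K$ lies between $2^{\Omega(n/K)}$ and $2^{O((n/K)\log K)}$. The same bounds hold for the number of membership and equivalence queries needed to learn OBDDs of unknown ordering, or FBDDs, of size $s$ exactly with hypotheses of the same type and size $s^K$. No complexity theoretic assumption is used.

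*Keywords:* Binary decision diagram; Read-once branching program; Variable ordering; Certificate; Exact learning

## 1. Introduction

Since the work of Bryant [6], OBDDs and their generalizations have been standard representations of Boolean functions. Two minimization tasks arise for them. In the first the function is completely specified, and in the second only some of its values are prescribed. This paper investigates how much the second task can reveal about the first.

We begin with the definitions. A binary decision diagram is an acyclic directed graph with one source. Its terminal nodes carry the labels 0 and 1, and every other node tests a variable and has one outgoing edge for each value. An input selects a path from the source, its computation path, whose terminal gives the function value. The diagram is an *FBDD* if no path tests a variable twice. It is an *OBDD* if, in addition, all paths respect one ordering of the variables. The *size* is the number of nonterminal nodes. We write $\mathrm{OBDD}(f)$ and $\mathrm{FBDD}(f)$ for the minimum sizes for $f$, where the ordering may be chosen freely.

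An FBDD is *complete* if every computation path tests all variables. Its $i$th level then consists of the nodes reached after $i$ tests, and its *width* is the largest number of nodes on a level. Whenever we speak of width, the diagram is complete. Phrases such as "OBDDs of size $s$" or "of width $w$" include all smaller values.

An *example* of $f$ is a pair $\langle a,f(a)\rangle$. A diagram is consistent with it if it outputs $f(a)$ on $a$. Sieling [18] proved that, unless P = NP, there are no polynomial time approximation schemes for minimizing OBDDs or FBDDs. He transferred this result to the problem of finding a smallest diagram consistent with given examples. For the function $F$ of his reduction he listed polynomially many examples such that every consistent FBDD has size at least $\mathrm{FBDD}(F)$. Thus a few values of $F$ account for its size under all orderings at once. We ask whether this is a property of $F$ or of decision diagrams in general.

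**Definition.** A *certificate* of $f$ against a class $\mathcal C$ of diagrams is a set of examples of $f$ with which no member of $\mathcal C$ is consistent.

**Question.** If $f$ has only large diagrams, how many examples does a certificate against small diagrams need?

For a fixed variable ordering the answer is classical. If width $w$ is insufficient, then some initial segment of the ordering yields $w+1$ different subfunctions, and $w(w+1)$ examples distinguish them.

A free ordering changes this even for the function $\mathrm{EQ}$ that tests whether all $n\ge2$ variables are equal. Its OBDD size and FBDD size are $2n-1$. Indeed, both accepting paths test every variable, and a common nonterminal node other than the source would give an accepting path for a nonconstant input. Now split the variables into nonempty sets $A$ and $B$. The function $\mathrm{EQ}(A)\wedge\mathrm{EQ}(B)$ has an OBDD of size $2n-2$, and it differs from $\mathrm{EQ}$ only on the characteristic vectors of $A$ and $B$. Hence a certificate against size $2n-2$ needs at least $2^{n-1}-1$ examples.

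In this example only one node is at stake. Our first three theorems show that exponential differences can be equally invisible. Throughout, $c>0$ is a sufficiently small absolute constant, the parameters $n,s,t,w,K$ are integers, and $f$ is a function on $n\ge 2$ variables.

**Theorem 1.** *For $1\le t\le cn$ there is a function $f$, given by a 2-CNF, with $\mathrm{FBDD}(f)\ge2^{cn/t}$ such that any $2^t$ examples of $f$ are consistent with an OBDD of width 3, and with an OBDD of size $2n$.*

**Theorem 2.** *For $s\ge n^2$ and $1\le K\le cn/\log s$ there is a function $f$ with $\mathrm{FBDD}(f)>s^K$ such that every set of at most $2^{cn/K}$ examples of $f$ is consistent with an OBDD of size $s$.*

The advantage of FBDDs over OBDDs can be hidden in the same way.

**Theorem 3.** *For $1\le t\le cn$ there is a function $f$ with $\mathrm{FBDD}(f)\le8n$ and $\mathrm{OBDD}(f)\ge2^{cn/t}$ such that any $2^t$ examples of $f$ are consistent with an OBDD of size $8n$.*

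The next two theorems apply to all functions. They show that Theorems 1 and 2 are optimal up to factors $O(\log(n/t))$ and $O(\log K)$ in the exponent of the number of examples. They also show that width 3 cannot be replaced by width 2.

**Theorem 4.** *Let $1\le t\le n$ and $w\ge2$.*

*(a) If $f$ has no OBDD of width $w^{\lceil n/t\rceil}$, then it has a certificate against OBDDs of width $w$ with at most $(4en/t)^t$ examples.*

*(b) If $f$ has no OBDD of width 2, then it has a certificate against OBDDs of width 2 with at most $8n$ examples.*

**Theorem 5.** *Let $3\le K\le n\le s$. If $\mathrm{FBDD}(f)>s^K$, then $f$ has a certificate against FBDDs of size $s$ with at most $(6K)^{8n/K}$ examples. The same holds with OBDDs in place of FBDDs.*

These bounds carry over to Angluin's model of exact learning [1]. A *membership query* asks for the value of the unknown target on one input. An *equivalence query* proposes a hypothesis and is answered by "yes" or by an input on which the hypothesis is wrong. The learner succeeds when it receives "yes", and it must cope with any choice of counterexamples. We place no limit on its running time.

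**Theorem 6.** *(a) Let $1\le t\le cn$. Learning OBDDs of width 3 and unknown ordering, with FBDDs of size less than $2^{cn/t}$ as hypotheses, requires at least $2^t$ queries.*

*(b) Let $s\ge n^2$ and $1\le K\le cn/\log s$. Learning OBDDs of size $s$ and unknown ordering, with FBDDs of size $s^K$ as hypotheses, requires at least $2^{cn/K}$ queries.*

*(c) Let $3\le K\le n\le s$. FBDDs of size $s$ can be learned with $O(s\log s)\cdot(6K)^{8n/K}$ queries, using FBDDs of size $s^K$ as hypotheses. The same holds with OBDDs in place of FBDDs.*

*Parts (a) and (b) also hold for randomized learners with success probability $1/2$.*

In particular, learning OBDDs of unknown ordering or FBDDs of size $n^2$ with polynomial size hypotheses of the same type takes $2^{\Omega(n)}$ queries. This remains true if P = NP.

We compare these results with earlier work. The hardness results of Sieling [18,19] for minimization, and of Glinskih and Riazanov [10] for partial truth tables, concern running time and rest on complexity assumptions. The closest work on queries is by Gavaldà and Guijarro [9]. They learn OBDDs in polynomial time when the ordering is given, and they derive conditional hardness when an optimal ordering has to be found. Raghavan and Wilkins [16] learn diagrams with one node per variable with polynomially many queries, whereas the targets in Theorem 6(a) need only two nodes per variable. We know of no earlier unconditional superpolynomial lower bound on certificate size, or on the number of membership and equivalence queries, for OBDDs or FBDDs.

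The connection between certificates and queries is due to Hegedűs [11] and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [12], and we use their arguments for Theorem 6. Hellerstein and Raghavan [13] constructed subexponential certificates for DNF formulas.

Our lower bounds replace each variable by many copies. This device appears in the reductions of Kearns, Li, Pitt and Valiant [14] and, together with an equality test, of Angluin, Hellerstein and Karpinski [3]. The additional idea here is to divide the copies at random among the occurrences of the variable. An example can then expose the missing equality test only by guessing the division.

Section 2 collects the tools. Theorems 1–3 are proved in Section 3, Theorems 4 and 5 in Section 4, and Theorem 6 in Section 5. Three size estimates are deferred to Section 6, and Section 7 lists open problems.

## 2. Preliminaries

Logarithms have base 2. For a partial assignment $\alpha$, the subfunction $f|_\alpha$ is a function of the variables that $\alpha$ leaves free. Fixing variables increases neither the size of an OBDD or FBDD nor the width of an OBDD. If the assignments to each initial segment of an ordering yield at most $w$ subfunctions, then $f$ has an OBDD of width $w$, with one node per subfunction on each level.

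In a complete FBDD all paths to a node $p$ test the same set $X(p)$ of variables. Suppose the computation paths of $a$ and $b$ both contain $p$, and let $X=X(p)$. The input that agrees with $a$ on $X$ and with $b$ on the complement $\bar X$ then satisfies

$$f(a_X,b_{\bar X})=f(b).\tag{1}$$

We need the usual completion of an FBDD in the following form.

**Lemma 7.** *An FBDD (OBDD) of size $s$ can be turned into an equivalent complete FBDD (OBDD with the same ordering) with the following property. Let $\mathcal P$ be any nonempty family of sets of variables that is closed under supersets. For an input $a$, let $p(a)$ be the first node $p$ on its computation path with $X(p)\in\mathcal P$. Then $p(a)$ takes at most $2s+1$ values. In particular, the width is at most $2s+1$.*

**Proof.** Delete unreachable nodes. For a node $p$, let $X(p)$ consist of the variables tested neither at $p$ nor below $p$. For a nonterminal node of an OBDD, use instead the variables preceding its label in the ordering.

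If $p$ tests $x$ and has the successor $q$, then $x\notin X(p)$ and $X(p)\cup\{x\}\subseteq X(q)$. On this edge we insert a chain of dummy tests of the remaining variables of $X(q)$. We regard the pointer to the source as one more edge and insert on it tests of the variables in $X(\text{source})$. The result is complete, and $X(p)$ is the set of variables tested before $p$.

Call the nodes inserted on an edge, followed by the head of that edge, a segment. There are at most $2s+1$ segments, and each computation path is a concatenation of whole segments. Hence $p(a)$ is the first node with $X(p)\in\mathcal P$ of some segment. For the width, take $\mathcal P=\{X:|X|\ge i\}$. □

We also use the existence of cubic expanders.

**Theorem 8** (Bollobás [4])**.** *There are constants $\beta>0$ and $m_0$ such that for every even $m\ge m_0$ there is a 3-regular graph on $m$ vertices in which at least $2\beta|U|$ edges leave each set $U$ of at most $m/2$ vertices.*

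From now on $\Gamma=(V,E)$ is such a graph. At least $\beta m$ edges leave each set of exactly $m/2$ vertices.

## 3. The nonexistence of small certificates

We say that a class $\mathcal C$ *imitates $f$ with error $\varepsilon$* if there is a random member $g$ of $\mathcal C$ such that

$$\Pr[g(a)\ne f(a)]\le\varepsilon\qquad\text{for every input }a.$$

The notion is related to Angluin's approximate fingerprints [2]. By the union bound, every set of fewer than $1/\varepsilon$ examples of $f$ is then consistent with a member of $\mathcal C$.

All our functions come from one construction. Besides $\Gamma$, its ingredients are a code $C\subseteq\{0,1\}^L$ of minimum distance $d$, a relation $R_e\subseteq C\times C$ for each edge $e$, and an integer $\rho\ge3$. For each $v\in V$ and $i\in\{1,\dots,L\}$ there is a *group* $(v,i)$ of $3\rho$ variables. The function $f$ takes the value 1 iff the following conditions hold.

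1. Every group is constant, so that the groups of $v$ spell a word $y_v\in\{0,1\}^L$.
2. For every edge $e=uv$ we have $(y_u,y_v)\in R_e$.

This uses $3\rho Lm$ variables. To reach exactly $n$ variables we add some on which $f$ does not depend.

**Lemma 9.** *The function $f$ is imitated with error $2^{-\rho d}$ by OBDDs with at most $|C|^2$ nodes per variable. If $L=1$, two nodes per variable suffice, and the imitating functions also have OBDDs of width 3. The random variable ordering does not depend on the relations $R_e$.*

**Proof.** Divide each group $(v,i)$ into three *parts* of size $\rho$, one for each edge at $v$. The divisions are chosen uniformly and independently. Let $g$ take the value 1 iff the following conditions hold.

1. Every part is constant, so that the parts belonging to $v$ and $e$ spell a word $y_{v,e}$.
2. For every edge $e=uv$ we have $(y_{u,e},y_{v,e})\in R_e$.

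Different edges now use disjoint sets of variables. An OBDD for $g$ treats the edges one after another. For $e=uv$ it reads the parts of $y_{u,e}$ and then those of $y_{v,e}$, and it stores the prefix of $(y_{u,e},y_{v,e})$ seen so far. It rejects as soon as a part is nonconstant or the prefix has no extension in $R_e$. This needs at most $|C|^2$ nodes per variable.

If $L=1$, the relation is decided by the first variable of the second part. From then on only the value of that part is stored, so two nodes per variable suffice. A complete OBDD needs one additional rejecting node per level.

Now fix an input $a$. If all its groups are constant, then $g(a)=f(a)$ for every division. Otherwise $f(a)=0$, and we choose a vertex $v$ with $k\ge1$ nonconstant groups.

Suppose that $g(a)=1$. The three words $y_{v,e}$ then belong to $C$ and are not all equal. Two of them differ in at least $d$ positions, and each such position is a nonconstant group. So $g(a)=1$ is impossible unless $k\ge d$.

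A nonconstant group can have three constant parts only if its minority value occurs exactly $\rho$ times and these positions form one of the parts. This has probability at most

$$3\Big/\binom{3\rho}{\rho}\le3^{1-\rho}\le2^{-\rho}.$$

By independence, $\Pr[g(a)=1]\le2^{-\rho d}$. □

We use three instances of the construction.

For the first, let $L=1$ and $C=\{0,1\}$, and let each $R_e$ exclude only the pair $(1,1)$. We call the resulting function $I$, since its accepted inputs describe the independent sets of $\Gamma$. It is a 2-CNF.

**Lemma 10.** $2\,\mathrm{FBDD}(I)+1\ge(16/15)^{\beta m/30}$.

For the second, color the edges of $\Gamma$ with the four colors $z\in\{0,1\}^2$ so that every color class is a matching. This is possible by Vizing's theorem. Define $I_z$ like $I$, except that $R_e=C\times C$ for the edges whose color is not $z$. With two new variables for $z$, let $J(z,x)=I_z(x)$.

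**Lemma 11.** $2\,\mathrm{OBDD}(J)+1\ge2^{\beta m/4}$.

The third instance uses an intersecting code, see Cohen and Lempel [7]. For $\ell\ge1$ and $L=15\ell$, we need a linear map from $\mathbb F_2^{3\ell}$ to $\mathbb F_2^L$ such that the images of any two nonzero messages, equal or not, have a common 1. A random linear map fails for a fixed pair with probability at most $(3/4)^L$. Since $4^{3\ell}(3/4)^{15\ell}<1$, such a map exists.

The map is injective, and we let $C$ be its image. Then $d\ge3\ell$, because on any set of fewer than $3\ell$ positions some nonzero codeword vanishes. We read the message at a vertex $v$ as three strings of length $\ell$, one for each edge at $v$. The relation $R_e$ requires that both endpoints of $e$ encode the same string for $e$. We call the resulting function $T$. It is the characteristic function of a linear code of the kind introduced by Tanner [20].

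**Lemma 12.** $2\,\mathrm{FBDD}(T)+1\ge2^{\ell\beta m}$.

Lemmas 10–12 are proved in Section 6. It remains to choose the parameters.

**Proof of Theorems 1 and 3.** Let $\rho=t+2$, and let $m$ be the largest even number with $3\rho m\le n-2$. Since $n/t\ge1/c$ is large, we have $m\ge n/(18t)$ and $m\ge m_0$.

The right-hand sides in Lemmas 10 and 11 are therefore at least $2^{c_1n/t}$ for a constant $c_1>0$. Let $c\le c_1/3$ and $q=2^{cn/t}\ge2$. Then both $\mathrm{FBDD}(I)$ and $\mathrm{OBDD}(J)$ are at least $(q^3-1)/2\ge q$.

By Lemma 9, $I$ is imitated with error $2^{-t-2}$ by functions that have OBDDs of width 3 and OBDDs of size $2n$. This proves Theorem 1.

The four functions $I_z$ are imitated with the same error and with a common random ordering. Testing $z$ first gives an imitation of $J$ by OBDDs of size $3+8(n-2)\le8n$. Moreover, each $I_z$ itself has an OBDD with two nodes per variable. This OBDD reads whole groups and places the two ends of each edge of color $z$ next to each other. Hence $\mathrm{FBDD}(J)\le8n$, which proves Theorem 3. □

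**Proof of Theorem 2.** The assumptions imply $n\ge1/c$, so we may assume $s\ge2^{12}$. Let $\ell=\lfloor(\log s)/12\rfloor$, which is at least $(\log s)/24$. Let $m$ be the smallest even number that is at least $\max\{m_0,48K/\beta\}$. Then $m\le c_2K$ for a constant $c_2$. Finally, let $\rho=\lfloor n/(45\ell m)\rfloor$, so that $3\rho Lm\le n$.

We take $c\le1/(60c_2)$. Then $45\ell m\le4c_2K\log s\le n/3$, and so $\rho\ge3$. Furthermore,

$$\rho d\ \ge\ \frac{n}{90\ell m}\cdot3\ell\ \ge\ \frac{2cn}{K}\ \ge\ \frac{cn}{K}+2.$$

By Lemma 9, $T$ is imitated with error $2^{-cn/K-2}$ by OBDDs of size $n2^{6\ell}\le n\sqrt s\le s$. Since $\ell\beta m\ge2K\log s$, Lemma 12 gives $\mathrm{FBDD}(T)\ge(s^{2K}-1)/2>s^K$. □

An OBDD that stores all words $y_v$ shows that $\mathrm{OBDD}(T)\le n2^{3\ell m}=s^{O(K)}$. For $s=n^2$ and constant $K$, the function $T$ is thus a polynomial size instance of the minimization problems of [18]. Nevertheless, on every set of subexponentially many of its examples the optimum drops below the $K$th root of the true optimum.

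## 4. The construction of certificates

The idea is to use enough examples to make the first $t$ steps of every consistent diagram correct for $f$. If a small consistent diagram always exists, we can build a diagram for $f$ from such initial pieces, $t$ variables at a time.

Let $\alpha$ be an assignment to a set $P$ of variables, and let $B$ be a set of variables disjoint from $P$. We define a set $S(\alpha,B)$ of examples. For each unordered pair $\gamma,\gamma'$ of assignments to $B$ with $f|_{\alpha\gamma}\ne f|_{\alpha\gamma'}$, choose an assignment to the remaining variables on which these subfunctions differ. Put the two resulting examples into $S(\alpha,B)$. Then $|S(\alpha,B)|\le4^{|B|}$, and every function $g$ consistent with $S(\alpha,B)$ satisfies

$$g|_{\alpha\gamma}=g|_{\alpha\gamma'}\ \Longrightarrow\ f|_{\alpha\gamma}=f|_{\alpha\gamma'}.\tag{2}$$

There are at most $(en/t)^t$ sets $B$ with $|B|\le t$. Hence a union of one such set of examples for each of these $B$ has at most $(4en/t)^t$ elements.

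**Proof of Theorem 4.** (a) For disjoint sets $P$ and $B$, choose an assignment $\alpha_{P,B}$ to $P$ that maximizes the number of different subfunctions obtained by further fixing $B$. Call this maximum $N(P,B)$. Let $S_P$ be the union of the sets $S(\alpha_{P,B},B)$ over all $B$ disjoint from $P$ with $|B|\le t$. We assume that no $S_P$ is a certificate and construct an ordering for which $f$ has width at most $w^{\lceil n/t\rceil}$.

Let $P$ be the set of variables already placed, initially empty. Take an OBDD of width $w$ that is consistent with $S_P$, and let $g$ be its function. Append the first $t$ variables outside $P$ in its ordering, or all of them if fewer remain.

Let $B$ be a nonempty initial segment of the appended variables, and let $\alpha=\alpha_{P,B}$. Up to the last variable of $B$, the OBDD for $g$ tests only variables from $P\cup B$. So each assignment $\gamma$ to $B$, together with $\alpha$, leads to a node on the next level. The subfunction $g|_{\alpha\gamma}$ is the function of that node restricted by $\alpha$. There are at most $w$ such subfunctions, and (2) gives $N(P,B)\le w$.

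Consequently, fixing $P\cup B$ yields at most $w$ times as many subfunctions of $f$ as fixing $P$. There are $\lceil n/t\rceil$ rounds, so each initial segment of the final ordering yields at most $w^{\lceil n/t\rceil}$ subfunctions.

(b) Call a variable $x$ *removable* for a function $\varphi$ if $\varphi|_{x=0}$ and $\varphi|_{x=1}$ are equal or complementary, or if one of them is constant.

The last variable of an OBDD of width 2 is removable. Indeed, if $h$ indicates which node of the last nonterminal level is reached, then both subfunctions belong to $\{0,1,h,\neg h\}$.

Conversely, let $x$ be removable for $\varphi$. Then both subfunctions belong to $\{0,1,h,\neg h\}$, where $h$ is one of them. An OBDD of width 2 for $h$ becomes one for $\varphi$ when its terminals are replaced by tests of $x$.

Now choose a subfunction $f|_\alpha$ that has no OBDD of width 2 and has as few free variables as possible. It has at least one free variable, and by minimality none is removable. For each free variable, eight examples extending $\alpha$ witness this. Four show that the two subfunctions are nonconstant, two that they are unequal, and two that they are not complementary. If $g$ is consistent with all these examples, then $g|_\alpha$ has no removable variable. Hence $g$ has no OBDD of width 2. □

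**Proof of Theorem 5.** Let $k=\lfloor(K-1)/2\rfloor$, $t=\lceil n/k\rceil$ and $w=2s+1\le s^2$. Then $K/4\le k\le K/2$, $t\le8n/K$ and $\lceil n/t\rceil\le k$. Hence

$$(4en/t)^t\le(6K)^{8n/K}\qquad\text{and}\qquad nw^{\lceil n/t\rceil}\le s^{2k+1}\le s^K.$$

For OBDDs the claim now follows from Theorem 4(a) and Lemma 7.

For FBDDs, let $S_\alpha$ be the union of the sets $S(\alpha,B)$ over all sets $B$ of at most $t$ variables left free by $\alpha$. Assume that no $S_\alpha$ is a certificate against FBDDs of size $s$. We show by induction on the number $r$ of free variables that

$$\mathrm{FBDD}(f|_\alpha)\le rw^{\lceil r/t\rceil}.$$

For $r=n$ this contradicts $\mathrm{FBDD}(f)>s^K$.

The case $r=0$ is trivial. Let $r\ge1$ and $t'=\min\{t,r\}$. Take a function $g$ that is consistent with $S_\alpha$ and has an FBDD of size $s$. By Lemma 7, $g|_\alpha$ has a complete FBDD of width $w$ on the $r$ free variables.

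Consider a node $p$ on its level $t'$. All paths to $p$ assign the same set $B$ of $t'$ variables and give the same subfunction of $g|_\alpha$. By (2) they also give the same subfunction of $f|_\alpha$. We replace $p$ by an FBDD for this subfunction, which does not test variables of $B$. Doing so for all nodes on level $t'$ yields an FBDD for $f|_\alpha$. By induction its size is at most

$$t'w+w\,(r-t')\,w^{\lceil r/t\rceil-1}\le rw^{\lceil r/t\rceil}.\qquad\square$$

## 5. The query complexity of learning OBDDs and FBDDs

**Proof of Theorem 6.** For (a) and (b), let $f$ be the function $I$ or $T$, respectively, with the parameters of Section 3. No admissible hypothesis represents $f$. The target class imitates $f$ with error $\varepsilon=2^{-t-2}$ or $\varepsilon=2^{-cn/K-2}$, respectively. We choose the target $g$ according to this imitation.

For a hypothesis $h$, let $a(h)$ be the lexicographically first input on which $h$ and $f$ differ. The equivalence query $h$ is answered by $a(h)$ whenever this is a counterexample for $g$. Otherwise it receives any correct answer.

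Fix the random bits of the learner and run it for $Q$ queries as if the target were $f$, always using the counterexamples $a(h)$. This run does not depend on $g$, never receives "yes", and involves at most $Q$ examples of $f$. With probability at least $1-Q\varepsilon$, the target $g$ is consistent with these examples. In that case the run with target $g$ is identical. So the learner succeeds within $Q$ queries with probability at most $Q\varepsilon$. Success probability $1/2$ on every target therefore requires $Q\ge1/(2\varepsilon)$.

For (c) we use halving, as in [11,12]. The learner maintains the set of all functions that have a diagram of size $s$ and agree with the answers so far. Initially there are $2^{O(s\log s)}$ such candidates. In each round let $h$ be their pointwise majority.

If $h$ has a diagram of size $s^K$, the learner asks it as an equivalence query. Otherwise it asks membership queries for all inputs of a certificate of $h$ given by Theorem 5. The target is not consistent with this certificate. So in both cases the learner either succeeds or finds an input on which the target differs from $h$. Such an input eliminates at least half of the candidates. If only one candidate remains, then $h$ is the target and the equivalence query succeeds. Hence there are $O(s\log s)$ rounds. □

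Theorems 1 and 6(a) extend, with a smaller constant $c$, from FBDDs to circuits in decomposable negation normal form (DNNFs). Existential quantification does not increase DNNF size [8]. Quantifying all but one variable in each group of $I$ and negating the remaining variables gives $\bigwedge_{uv\in E}(y_u\vee y_v)$. For bounded degree expanders this function has DNNF size $2^{\Omega(m)}$ [5].

## 6. Proof of Lemmas 10–12

The proofs are cut-and-paste arguments of a familiar kind. The first follows the approach of Razgon [17] and Bova et al. [5] to CNFs defined by graphs. The third resembles the lower bounds for codes that go back to Okol'nishnikova [15]. We fix the padding variables to 0 and ignore them.

**Proof of Lemma 10.** Apply Lemma 7 to an FBDD of size $s$ for $I$, where $\mathcal P$ consists of the sets that meet at least $m/2$ groups. Fix one of the at most $2s+1$ nodes $p=p(a)$. Variables are tested one at a time, so $X=X(p)$ meets the groups of a set $U$ of exactly $m/2$ vertices. Let $A$ be the set of accepted inputs $a$ with $p(a)=p$. Let $Z$ be the set of vertices whose group is 0 in every input from $A$.

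We claim that $Z$ contains an endpoint of each edge $uv$ with $u\in U$ and $v\notin U$. Otherwise there are $a,b\in A$ such that the group of $u$ is 1 in $a$ and the group of $v$ is 1 in $b$. The input $(a_X,b_{\bar X})$ has a 1 in both groups, so $I$ rejects it. This contradicts (1).

It follows that $|Z|\ge\beta m/3$. A ball of radius 2 in $\Gamma$ has at most 10 vertices. Hence $Z$ contains a set $Z'$ of at least $\beta m/30$ vertices with pairwise distance at least 3.

Choose a random accepted input as follows. Mark each vertex independently with probability $1/2$, and set a group to 1 iff its vertex is marked and has no marked neighbor. Each group is 1 with probability $1/16$. For the vertices of $Z'$ these events are independent, since their closed neighborhoods are disjoint. So the input lies in $A$ with probability at most $(15/16)^{\beta m/30}$. The at most $2s+1$ sets $A$ cover all accepted inputs, and the lemma follows. □

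**Proof of Lemma 11.** Fixing $z$ in an OBDD of size $s$ for $J$ gives OBDDs of size $s$ for all four functions $I_z$, with a common ordering. Let $X$ be the shortest initial segment of this ordering that meets $m/2$ groups, and let $U$ be the set of their vertices. For some color $z$, at least $\beta m/4$ edges of that color leave $U$. Let $W$ be the set of their endpoints in $U$. These edges form a matching, so $|W|\ge\beta m/4$.

For $D\subseteq V$, let $a^D$ be the input in which exactly the groups of $D$ are 1. We claim that the assignments $a^D_X$ with $D\subseteq W$ give different subfunctions of $I_z$.

Let $D,D'\subseteq W$ and $u\in D'\setminus D$, and let $v\notin U$ be the partner of $u$ in color $z$. The input $b=a^{D\cup\{v\}}$ is accepted by $I_z$ and agrees with $a^D$ on $X$. The input $(a^{D'}_X,b_{\bar X})$ has a 1 in the groups of both $u$ and $v$, so it is rejected. This proves the claim. The width for this ordering is thus at least $2^{|W|}$, and Lemma 7 gives $2s+1\ge2^{\beta m/4}$. □

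**Proof of Lemma 12.** The inputs accepted by $T$ form a vector space over $\mathbb F_2$. Each of them labels every edge with a string of length $\ell$. This correspondence is a linear bijection onto the set of all $2^{\ell|E|}$ labelings.

For a set $X$ of variables, let $U(X)$ be the set of vertices $v$ for which there is a nonzero $y\in C$ such that $X$ contains all groups $(v,i)$ with $y_i=1$. Any two nonzero codewords have a common 1, so

$$U(X)\cap U(\bar X)=\emptyset.\tag{3}$$

The set $U(X)$ grows with $X$ from $\emptyset$ to $V$. Adding one variable to $X$ adds at most one vertex.

Apply Lemma 7 to an FBDD of size $s$ for $T$, with $\mathcal P=\{X:|U(X)|\ge m/2\}$. Let $a$ and $b$ be accepted inputs with $p(a)=p(b)=p$. Put $X=X(p)$ and $U=U(X)$, so that $|U|=m/2$. By (1) the input $h=(a_X,b_{\bar X})$ is accepted, and by linearity so are $b+h$ and $h+a$.

The input $b+h$ vanishes outside $X$. Hence its codeword is zero at every vertex outside $U$. The input $h+a$ vanishes on $X$, so by (3) its codeword is zero at every vertex of $U$. Both inputs therefore give the label 0 to every edge leaving $U$. Their sum is $a+b$, so $a$ and $b$ have the same labels on these edges.

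At least $\beta m$ edges leave $U$. Thus each of the at most $2s+1$ nodes $p$ equals $p(a)$ for at most a fraction $2^{-\ell\beta m}$ of the accepted inputs $a$. □

## 7. Conclusion and open problems

The small set of examples that determines the diagram size in [18] has no counterpart for general functions. In the parameter range of Theorem 2, and for $K\ge3$, ruling out size $s$ for functions of size more than $s^K$ takes $2^{\Omega(n/K)}$ examples in the worst case, and $2^{O((n/K)\log K)}$ examples always suffice. The same bounds hold for the number of queries in exact learning.

We have not closed the gap of $\log K$ in the exponent. In the upper bound it comes from trying every possible set of first variables, while in the lower bound only the divisions of the groups are hidden.

A second question concerns stronger hypotheses. The functions $I$ and $T$ are each a conjunction of two small OBDDs, namely any imitating OBDD from Lemma 9 and one that tests whether the groups are constant. Our argument therefore does not decide whether OBDDs of unknown ordering can be learned with polynomially many queries when the hypotheses are read-twice branching programs of polynomial size.
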